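# Multiplication tables and symmetric norm bounds for oblivious routing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to polylogarithmic factors, the worst-case cost of fractional oblivious routing when edge loads are measured in a prescribed symmetric norm. Let $X$ be a norm on $\mathbb R^m$ that is invariant under permutations and sign changes, and let $\varphi(k)$ be the norm of a $0$–$1$ vector with $k$ ones. Let $\Lambda(X)$ be the maximum, over $hk\le m$, of the multiplicative distance from the table $[\varphi(ab)]_{a\le h,\,b\le k}$ to a matrix of rank one. We show that every connected undirected graph with $m$ edges has an oblivious routing with competitive ratio $O(\Lambda(X)\log^8m)$. On some series-parallel graph with $m$ edges, every oblivious routing has ratio $\Omega(\Lambda(X)/\log m)$. The theorem extends to routings that must serve a family of symmetric norms at once.

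Up to polylogarithmic factors, the worst-case ratio for the sum of the $r$ largest loads is $\sqrt{\min(r,m/r)}$, and that for the hardest symmetric norm is $m^{1/4}$. A symmetric norm admits a polylogarithmic ratio on all graphs if and only if it is within a polylogarithmic factor of a multiple of an $\ell_p$ norm. The upper bound comes from writing the routing as a telescoping sum of electrical flow operators of low rank.

## 1 Introduction

An oblivious routing on a graph with $n$ vertices and $m$ edges fixes a unit flow for each pair of vertices before any demands are known. When the demands arrive, these flows are scaled and superposed, and the cost is a norm of the resulting vector of edge loads. The competitive ratio compares this cost with that of the best routing chosen after seeing the demands.

For $\ell_p$ norms the situation is well understood. Räcke [14] obtained the ratio $O(\log n)$ for $p=\infty$, and Englert and Räcke [5] obtained it for each fixed $p$. Goranci, Henzinger, Räcke and Sricharan [9] recently showed that a single electrical network with suitable resistances achieves the same bound. For arbitrary monotone norms no such theorem is possible, since vertex congestion is one of them and has a polynomial lower bound [11].

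Between these two classes lie the symmetric norms, which treat all edges alike. Lawler and Narayanan [12] proved by interpolation that the unweighted electrical flow is $\sqrt m$-competitive in all symmetric norms simultaneously. They also showed that this order cannot be improved. In their example two terminals are joined by an edge and by $k$ paths of length $k$. The $\ell_1$ norm prefers the edge and the $\ell_\infty$ norm prefers the paths, so the lower bound depends on concealing the norm from the algorithm.

We ask what happens when the symmetric norm is announced in advance. The ratio of a linear routing in a given monotone norm is known to be an operator norm [6], and its minimization on a given graph is studied in [13]. Routings that balance congestion against a prescribed path length are constructed in [7]. We know of no earlier work that determines the achievable ratio for symmetric norms far from every $\ell_p$.

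Announcing the norm does not remove the difficulty. Put $k^2$ copies of the example above in series, and let the cost be the sum of the $k^2$ largest loads. If one copy has a unit demand, its edge costs $1$ and its paths cost $k$. If every copy has a unit demand, the edges cost $k^2$ and the paths still cost $k$. Either choice loses a factor $k\approx m^{1/4}$. Thus the number of active copies changes the norm that each copy sees. Our main theorem says that this phenomenon, with logarithmically many alternative routes in each copy, accounts for the worst case of every symmetric norm.

## 2 Our results

Let $m\ge2$, and let $\mathcal F$ be a nonempty family of symmetric norms on $\mathbb R^m$. Write $\kappa_X(\mathcal A)$ for the competitive ratio of an oblivious algorithm $\mathcal A$ in the norm $X$. Extending the performance index of [12], put
$$\pi_{\mathcal F}(\mathcal A):=\sup_{X\in\mathcal F}\kappa_X(\mathcal A),\qquad \rho(\mathcal F):=\max_G\ \inf_{\mathcal A}\ \pi_{\mathcal F}(\mathcal A),$$
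where $G$ ranges over connected undirected graphs with $m$ edges.

Let $\varphi_X(k)$ be the $X$-norm of a $0$–$1$ vector with $k$ ones. For positive integers $h,k$ with $hk\le m$, let $\Lambda_{h,k}(\mathcal F)$ be the infimum of those $\lambda$ for which there are positive numbers $\xi(a)$ and $\eta_X(b)$ with
$$\xi(a)\,\eta_X(b)\ \le\ \varphi_X(ab)\ \le\ \lambda\,\xi(a)\,\eta_X(b)\tag{2.1}$$
for all $X\in\mathcal F$ and all integers $1\le a\le h$, $1\le b\le k$. Define
$$\Lambda(\mathcal F):=\max_{hk\le m}\Lambda_{h,k}(\mathcal F).$$
For a single norm we write $\rho(X)$ and $\Lambda(X)$. Throughout, $c$ and $C$ are positive absolute constants whose values may change, and $\log$ has base $2$.

**Theorem 2.1.** *For every nonempty family $\mathcal F$ of symmetric norms on $\mathbb R^m$,*
$$\frac{c\,\Lambda(\mathcal F)}{\log m}\ \le\ \rho(\mathcal F)\ \le\ C\,\Lambda(\mathcal F)\log^8m .$$
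*The upper bound is achieved by a linear routing. The lower bound holds for all oblivious algorithms on a series-parallel graph.*

Since $\Lambda(\ell_p)=1$, and $\Lambda=\sqrt m$ for the family of all $\ell_p$ norms (Remark 2), the theorem contains the bound of [5] and the $\sqrt m$ bounds of [12] for that family, up to logarithmic factors. We have not tried to optimize these factors.

The *top-$r$ norm* of a vector is the sum of the $r$ largest absolute values of its coordinates.

**Theorem 2.2.** *If $X$ is the top-$r$ norm, $1\le r\le m$, then*
$$c\sqrt{\min(r,m/r)}\ \le\ \rho(X)\ \le\ C\sqrt{\min(r,m/r)}\,\log^8m .$$
*For every symmetric norm $X$ on $\mathbb R^m$, $\rho(X)\le Cm^{1/4}\log^3m$.*

Taking $r=\lfloor\sqrt m\rfloor$ shows that the exponent $1/4$ is sharp. Knowing the norm therefore halves the exponent of [12].

Let $\operatorname{dist}(X)$ be the infimum of those $\lambda$ such that $\beta\|x\|_p\le\|x\|_X\le\lambda\beta\|x\|_p$ for some $p\in[1,\infty]$, some $\beta>0$ and all $x$.

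**Theorem 2.3.** *For every symmetric norm $X$ on $\mathbb R^m$,*
$$\frac{c\sqrt{\operatorname{dist}(X)}}{\log^2m}\ \le\ \rho(X)\ \le\ C\operatorname{dist}(X)\log m .$$

The upper bound here is immediate from [5], and the lower bound is a converse to it. In particular, $\rho(X)$ is polylogarithmic in $m$ exactly when $\operatorname{dist}(X)$ is. One may compare the characterization of $\ell_p$ norms by multiplicativity under tensor products [1].

Approximating $X$ by an $\ell_p$ norm does not suffice to prove Theorem 2.1. For the top-$r$ norm with $r=m^{o(1)}$, that method loses $r^{1-o(1)}$, whereas the true loss is $\sqrt r$ up to logarithms (Remark 2).

Our upper bound uses the localization of electrical flows [15, 10]. Averaging reweighted electrical routings with the help of localization is an idea of [8]. Our rule for turning weights into resistances reduces to the rule of [9] when $X=\ell_p$. Charging an edge for its leverage score is familiar from Lewis weights [3], and moving demands electrically onto a set of terminals is a standard device (see, for example, [2]). The new step is a telescoping sum over terminal sets, with slowly changing resistances. Its terms have low rank, which allows us to bound their individual entries as well as their row and column sums.

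## 3 Definitions and Preliminaries

Let $G=(V,E)$ be a connected simple graph with $m$ edges, each given an arbitrary orientation. A flow is a vector $f\in\mathbb R^E$. Its divergence $\operatorname{div}f\in\mathbb R^V$ is the outflow minus the inflow at each vertex. We write $\delta_u$, $\delta_e$ for standard basis vectors and $\mathbf 1_S$ for indicator vectors. Absolute values and inequalities of vectors and matrices are entrywise. Put $N:=\lfloor\log m\rfloor$.

A multi-flow $f=\langle f_{uv}\rangle$ routes the nonnegative demand $D=\langle d_{uv}\rangle$ if $\operatorname{div}f_{uv}=d_{uv}(\delta_u-\delta_v)$ for all $u,v$. Its traffic is $t_f:=\sum_{u,v}|f_{uv}|$.

**Definition 1.** *An oblivious algorithm $\mathcal A$ is a collection of flows $y_{uv}$ with $\operatorname{div}y_{uv}=\delta_u-\delta_v$. It routes $D$ by $D\cdot y:=\langle d_{uv}y_{uv}\rangle$. Its competitive ratio is*
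$$\kappa_X(\mathcal A):=\sup\frac{\|t_{D\cdot y}\|_X}{\|t_f\|_X},$$
*taken over nonzero demands $D$ between distinct vertices and multi-flows $f$ that route $D$.*

**Definition 2.** *A linear routing is a linear map $A:\mathbb R^V\to\mathbb R^E$ such that $\operatorname{div}A\chi=\chi$ whenever $\sum_v\chi(v)=0$. It defines the oblivious algorithm $y_{uv}=A(\delta_u-\delta_v)$.*

If $A$ is a linear routing and $f$ routes $D$, then $d_{uv}y_{uv}=A\operatorname{div}f_{uv}$. Hence $t_{D\cdot y}\le|A\operatorname{div}|\,t_f$. For every monotone norm this gives the known bound [12, 6]
$$\kappa_X(A)\le\big\|\,|A\operatorname{div}|\,\big\|_{X\to X}.\tag{3.1}$$

**Theorem 3.1** (Englert–Räcke [5]; see also [9]). *For every $G$ and every $p\in[1,\infty]$, there is an oblivious algorithm with $\kappa_{\ell_p}\le C\log n$.*

### 3.1 Symmetric norms

**Definition 3.** *A norm on $\mathbb R^m$ is symmetric if it is invariant under permutations and sign changes of the coordinates.*

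**Definition 4.** *A function $g:(0,\infty)\to(0,\infty)$ is quasi-concave if $g(s)$ and $s/g(s)$ are both nondecreasing. Equivalently,*
$$\min(1,\alpha)\,g(s)\le g(\alpha s)\le\max(1,\alpha)\,g(s)\qquad(\alpha,s>0).\tag{3.2}$$

Positive multiples, weighted geometric means and finite-valued suprema of quasi-concave functions are quasi-concave.

A symmetric norm is monotone in the absolute values of the coordinates. Averaging over the permutations of a nonempty set $S$ of coordinates gives
$$\|x\|_X\ \ge\ \frac{\varphi_X(|S|)}{|S|}\sum_{e\in S}|x(e)|,\tag{3.3}$$
with equality for $x=\mathbf 1_S$. So the dual norm $X^*$, which is also symmetric, satisfies $\varphi_{X^*}(k)=k/\varphi_X(k)$. In particular $\varphi_X(k)$ and $k/\varphi_X(k)$ are both nondecreasing.

Extend $\varphi_X$ by setting $\varphi_X(0)=0$, interpolating linearly between integers, and keeping it constant beyond $m$. Then $\varphi_X$ and $\varphi_X^*(s):=s/\varphi_X(s)$ are quasi-concave. Taking $\xi=1$ and $\eta_X=\varphi_X$ in (2.1) shows that $1\le\Lambda_{h,k}\le h$.

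The following dyadic estimates are standard.

**Lemma 3.1.** *Let $X,Y$ be symmetric norms on $\mathbb R^m$.*

1. *If $\varphi_Y\le\lambda\varphi_X$ on $\{1,\dots,m\}$, then $\|x\|_Y\le(N+1)\lambda\|x\|_X$ for all $x$.*
2. *If $B$ is a nonnegative matrix with $\mathbf 1_{S'}^{\top}B\mathbf 1_S\le\lambda\,\varphi_X(|S|)\,\varphi_X^*(|S'|)$ for all nonempty $S,S'$, then $\|B\|_{X\to X}\le(N+1)^2\lambda$.*

*Proof.* Rank the coordinates of $x$ by decreasing absolute value, and let $S_i$ consist of those with rank in $[2^i,2^{i+1})$. By (3.3), each coordinate in $S_i$ has absolute value at most $\|x\|_X/\varphi_X(2^i)$. Since $|S_i|\le2^i$,
$$|x|\le\|x\|_X\sum_{i=0}^N\frac{\mathbf 1_{S_i}}{\varphi_X(|S_i|)} .$$
Taking $Y$-norms proves the first part. For the second, bound $|x'|^{\top}B|x|$ by applying this decomposition to $x$ in $X$ and to $x'$ in $X^*$. ∎

### 3.2 Some facts about electrical flows

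Let $H$ be a graph, possibly disconnected and possibly with loops and parallel edges. Give it resistances $r>0$, and put $W=\operatorname{diag}(\sqrt r)$. The energy of a flow $f$ is $\|Wf\|_2^2$. Let $Q_{H,r}f$ be the flow of least energy with the same divergence as $f$. Then
$$\Pi_{H,r}:=WQ_{H,r}W^{-1}$$
is an orthogonal projection.

**Theorem 3.2** (Localization; Gurel-Gurevich, Nachmias and Sachdeva [10], see [9, Lemma 3]). *If $H$ has at most $n$ vertices, where $n\ge2$, then $\|\,|\Pi_{H,r}|\,\|_{2\to2}\le C\log n$ for all $r>0$.*

The statement for connected simple graphs implies the general one. Components give diagonal blocks, and loops give zero rows and columns. Merging parallel edges replaces $\Pi$ by a matrix $\Pi'$ with $|\Pi|=Y|\Pi'|Y^{\top}$ for an isometry $Y$. The earlier bound $O(\log^2n)$ of Schild, Rao and Srivastava [15] would also serve below, with $\log^{10}m$ in place of $\log^8m$.

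We need two variants of electrical flow on $G$. For nonempty $T\subseteq V$ and $\chi\in\mathbb R^V$, let $F_{T,r}\chi$ be the flow of least energy whose divergence agrees with $\chi$ outside $T$. Let $G/T$ be the graph obtained by identifying the vertices of $T$.

**Fact 3.1.** *The map $F_{T,r}$ is linear, and $F_{T,r}\operatorname{div}=Q_{G/T,r}$. The flow $F_{T,r}\chi$ vanishes on edges with both ends in $T$, and it vanishes everywhere if $\chi$ is supported in $T$. If $|T|=1$, then $F_{T,r}$ is a linear routing.*

For $U\subseteq E$, let $P_{U,r}$ be $Q_{G-U,r}$ padded with zero rows and columns on $U$. We pad $\Pi_{G-U,r}$ in the same way.

**Fact 3.2.** *If $f$ vanishes on $U$, then $\operatorname{div}P_{U,r}f=\operatorname{div}f$. If in addition $\operatorname{div}f=0$, then $P_{U,r}f=0$.*

Both facts follow directly from the minimum-energy definitions.

## 4 Using electrical flows of low rank to derive the bounds

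*Proof of Theorem 2.1.* The upper bound is Proposition 4.1, and the lower bound is Proposition 4.2. ∎

In this section $\Lambda=\Lambda(\mathcal F)$.

**Proposition 4.1.** *Every connected graph with $m$ edges has a linear routing $A$ with $\kappa_X(A)\le C\Lambda\log^8m$ for all $X\in\mathcal F$.*

*Proof of Proposition 4.1.* The construction has levels $j=0,\dots,J$, where $J:=N^2$. Put
$$k_j:=m\,2^{-j/N}.$$
Then $k_0=m$, $1\le k_J<2$, and $k_{j+1}\le k_j\le2k_{j+1}$. The contribution of level $j$ will obey the same estimates as a direct sum of about $k_j$ blocks, each involving at most $m/k_j$ edges. We first choose, for each level, one function that can stand in for all the norms on such a block.

**Lemma 4.1.** *There are quasi-concave functions $g_0,\dots,g_J$ with the following properties.*

1. *For $j<J$ and $a\in[1/(4m),m]$, we have $1/16\le g_{j+1}(a)/g_j(a)\le16$.*
2. *For $X\in\mathcal F$, real $a,a'\in[1/8,\,m/k_j]$ and real $b\in[1,8k_j]$,*
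$$\frac{g_j(a)}{g_j(a')}\le C\Lambda\,\frac{\varphi_X(ab)}{\varphi_X(a'b)} .\tag{4.1}$$

*Proof of Lemma 4.1.* For $0\le i\le N$, take $h=2^i$ and $k=\lfloor m/2^i\rfloor$, and choose $\xi,\eta_X$ satisfying (2.1) with $\lambda=2\Lambda$. For real $a>0$ define
$$w_i(a):=\sup_{X\in\mathcal F}\ \max_{b\in\{1,\dots,k\}}\frac{\varphi_X(ab)}{\eta_X(b)} .$$
This is at most $2\Lambda\xi(1)\max(1,a)$, so it is finite and quasi-concave. For integers $a\le h$ and $b\le k$,
$$\varphi_X(ab)\le w_i(a)\eta_X(b)\le2\Lambda\,\xi(a)\eta_X(b)\le2\Lambda\,\varphi_X(ab).$$
Hence $w_i$ satisfies inequality (4.1) for integers $a,a'\le h$ and $b\le k$.

Every real number in $[1/8,2^{i+1}]$ is within a factor $8$ of an integer in $[1,h]$. Every real number in $[1,16m/2^i]$ is within a factor $32$ of an integer in $[1,k]$. By (3.2), $w_i$ satisfies (4.1), with a larger $C$, for $a,a'$ in the first of these real intervals and $b$ in the second.

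Rescale so that $w_i(1)=1$. For $j=iN+s$ with $0\le i<N$ and $0\le s\le N$, set
$$g_j:=w_i^{\,1-s/N}\,w_{i+1}^{\,s/N}.$$
We have $m/k_j\le2^{i+1}$ and $8k_j\le16m/2^{i+1}$. So both $w_i$ and $w_{i+1}$ satisfy (4.1) in the range required for level $j$, and therefore $g_j$ does too.

Finally, $w_i(a)$ lies between $1$ and $a$. For $a\in[1/(4m),m]$, the values $g_j(a)$ and $g_{j+1}(a)$ thus differ by a factor of at most $(4m)^{1/N}\le16$. ∎

Call a system of weights $\mu=(\mu_j(e))_{0\le j\le J,\,e\in E}$ *admissible* if
$$\mu_j(e)\ge\frac{k_j}m,\qquad\sum_e\mu_j(e)\le4k_j,\qquad\mu_j(e)\le4\mu_{j'}(e)\ \text{ whenever }|j-j'|=1 .\tag{4.2}$$
To admissible weights we attach the resistances
$$r_j(e):=\mu_j(e)\,g_j\big(1/\mu_j(e)\big)^2,\qquad W_j:=\operatorname{diag}(\sqrt{r_j}).$$
Thus $\sqrt{r_j(e)}$ is the value of $g_j(a)/\sqrt a$ at $a=1/\mu_j(e)\in[1/(4m),m]$. By (3.2), multiplying $a$ by $\alpha\ge1$ changes $g_j(a)/\sqrt a$ by a factor of at most $\sqrt\alpha$ in either direction. Together with Lemma 4.1, this gives
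$$1/32\le\sqrt{r_j(e)/r_{j+1}(e)}\le32 .\tag{4.3}$$

**Lemma 4.2.** *There is a number $K=C\log^2m$ such that, for every admissible $\mu$, there are linear maps $A_0,\dots,A_J:\mathbb R^V\to\mathbb R^E$ and nonnegative vectors $q_0,\dots,q_J\in\mathbb R^E$ with the following properties, where $M_j:=W_jA_j\operatorname{div}W_j^{-1}$.*

1. *The sum $\sum_jA_j$ is a linear routing.*
2. *If $\mu_j(e)>8$, then row $e$ and column $e$ of $M_j$ vanish.*
3. *For every $e$, $\ \sum_{e'}\sqrt{\mu_j(e)\mu_j(e')}\,\big(|M_j(e',e)|+|M_j(e,e')|\big)\le q_j(e)$.*
4. *For all $e,e'$, $\ |M_j(e',e)|\le\sqrt{q_j(e)q_j(e')}$.*
5. *We have $\sum_eq_j(e)\le Kk_j$.*

*Proof of Lemma 4.2.* Let $U_j:=\{e:\mu_j(e)>8\}$. Then $|U_j|\le k_j/2$, and in particular $U_J=\emptyset$. Put $U_{J+1}=\emptyset$ and $r_{J+1}=r_J$, and fix a vertex $o$.

Let $T_0:=V$. For $1\le j\le J+1$, let $T_j$ consist of $o$ and the endpoints of the edges in $U_{j-1}\cup U_j$. Then $T_{J+1}=\{o\}$, and every edge of $U_j$ has both ends in $T_j\cap T_{j+1}$. Moreover,
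$$|T_j\cup T_{j+1}|\le5k_j .\tag{4.4}$$
For $j=0$ this holds because $n\le m+1$. For $j\ge1$ the left side is at most $1+k_{j-1}+2k_j$.

Write $F_j:=F_{T_j,r_j}$ and define
$$A_j:=P_{U_j,r_j}\,(F_{j+1}-F_j).$$
By Fact 3.1, $(F_{j+1}-F_j)\chi$ vanishes on $U_j$. By Fact 3.2, applying $P_{U_j,r_j}$ preserves its divergence. Since $F_0=0$, the divergences telescope:
$$\operatorname{div}\sum_jA_j\chi=\operatorname{div}F_{J+1}\chi .$$
This proves property 1.

Let $e\in U_j$. Row $e$ of $P_{U_j,r_j}$ is zero. Also $\operatorname{div}\delta_e$ is supported in $T_j\cap T_{j+1}$, so both $F_j$ and $F_{j+1}$ annihilate it. This proves property 2.

With $Z:=W_jW_{j+1}^{-1}$, Fact 3.1 gives
$$M_j=\Pi_{G-U_j,\,r_j}\Big(Z\,\Pi_{G/T_{j+1},\,r_{j+1}}Z^{-1}-\Pi_{G/T_j,\,r_j}\Big).$$
By (4.3) and Theorem 3.2,
$$\|M_j\|_{2\to2}\le C,\qquad\big\|\,|M_j|\,\big\|_{2\to2}\le C\log^2m .\tag{4.5}$$

The divergence of $(F_{j+1}-F_j)\chi$ is supported in $T_j\cup T_{j+1}$. By Fact 3.2, $A_j\chi=0$ whenever this divergence is zero. Hence (4.4) gives $\operatorname{rank}M_j\le5k_j$.

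Let $\Gamma$ be the orthogonal projection onto the range of $M_j$, and put
$$z(e):=\|M_j\delta_e\|_2^2+\|\Gamma\delta_e\|_2^2 .$$
Then
$$|M_j(e',e)|=|\langle\Gamma\delta_{e'},M_j\delta_e\rangle|\le\sqrt{z(e)z(e')},$$
$$\sum_ez(e)\le\big(\|M_j\|_{2\to2}^2+1\big)\operatorname{rank}M_j\le Ck_j .$$
Define $q_j(e)$ to be $z(e)$ plus the left side of property 3. Properties 3 and 4 follow. Finally, by (4.2) and (4.5),
$$\sum_eq_j(e)\le Ck_j+2\sqrt{\mu_j}^{\,\top}|M_j|\sqrt{\mu_j}\le Ck_j\log^2m .$$
This is property 5. ∎

**The routing.** Start from $\mu_j^0(e):=k_j/m$, which is admissible. In round $\tau=0,\dots,m-1$, apply Lemma 4.2 to $\mu^\tau$ to obtain $A_j^\tau$, $M_j^\tau$ and $q_j^\tau$, and set
$$\mu_j^{\tau+1}(e):=\mu_j^\tau(e)+\frac1{Km}\sum_{i=0}^J4^{-|i-j|}q_i^\tau(e).$$
Since $k_i\le2^{|i-j|}k_j$, property 5 shows that the total weight at level $j$ grows by at most $3k_j/m$ in each round. The increments are nonnegative and satisfy the last condition of (4.2). By induction, $\mu^0,\dots,\mu^m$ are all admissible.

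Each individual increment is at most $3k_j/m\le3\mu_j^\tau(e)$. Keeping only the term $i=j$ of each update, we obtain
$$\frac1m\sum_{\sigma\le\tau}q_j^\sigma(e)\le K\mu_j^{\tau+1}(e)\le4K\mu_j^\tau(e).\tag{4.6}$$
Our routing is the average
$$A:=\frac1m\sum_{\tau=0}^{m-1}\sum_{j=0}^JA_j^\tau .$$

To analyze it, fix a level $j$. Say that $e$ has *scale* $a$ in round $\tau$ if $\mu_j^\tau(e)\le8$ and $a$ is the integer power of $2$ with
$$a\le1/\mu_j^\tau(e)<2a .$$
Scales lie in $[1/8,m/k_j]$, so there are at most $N+4$ of them. For scales $a,a'$ define
$$B_{j,a,a'}(e',e):=\frac1m\sum_\tau\big|(A_j^\tau\operatorname{div})(e',e)\big|,$$
where the sum runs over the rounds in which $e$ has scale $a$ and $e'$ has scale $a'$. By property 2,
$$|A\operatorname{div}|\le\sum_{j,a,a'}B_{j,a,a'} .\tag{4.7}$$

**Lemma 4.3.** *For all $j,a,a'$ and all $X\in\mathcal F$, $\ \|B_{j,a,a'}\|_{X\to X}\le CK\Lambda\log^2m$.*

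*Proof of Lemma 4.3.* Write $B=B_{j,a,a'}$ and $\omega:=a'g_j(a)/g_j(a')$.

**Claim 1.** *The matrix $B$ has at most $8ak_j$ nonzero columns and at most $8a'k_j$ nonzero rows. Its column sums are at most $16K\omega/a$, its row sums are at most $16K\omega/a'$, and its entries are at most $16K\omega/(aa')$.*

*Proof of Claim 1.* Weights never decrease, so an edge that has scale $a$ in some round has $\mu_j^m(e)>1/(2a)$. By (4.2) there are at most $8ak_j$ such edges. Applying (4.6) at the last round in which $e$ has scale $a$ gives
$$\frac1m\sum_{\tau:\ e\text{ has scale }a}q_j^\tau(e)\le\frac{4K}a .\tag{4.8}$$
The same statements hold for $a'$.

Suppose that $e$ and $e'$ have scales $a$ and $a'$ in round $\tau$. The resistances of that round satisfy
$$\sqrt{\frac{r_j(e)}{r_j(e')}}\le2\,\frac{g_j(a)/\sqrt a}{g_j(a')/\sqrt{a'}}=\frac{2\omega}{\sqrt{aa'}} .$$
Consequently,
$$\big|(A_j^\tau\operatorname{div})(e',e)\big|\ \le\ \frac{2\omega}{\sqrt{aa'}}\,|M_j^\tau(e',e)|\ \le\ 4\omega\sqrt{\mu_j^\tau(e)\mu_j^\tau(e')}\,|M_j^\tau(e',e)| .$$
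The last expression, property 3 and (4.8) give the bounds on column and row sums. The middle expression, property 4, the Cauchy–Schwarz inequality in $\tau$ and (4.8) give
$$B(e',e)\le\frac{2\omega}{\sqrt{aa'}}\cdot\frac{4K}{\sqrt{aa'}} .$$
This proves the claim. ∎

We now verify the hypothesis of Lemma 3.1(2). Since $\varphi_X$ and $\varphi_X^*$ are nondecreasing, it suffices to consider a nonempty set $S$ of nonzero columns and a nonempty set $S'$ of nonzero rows. Put $\alpha=|S|/a$ and $\beta=|S'|/a'$. By Claim 1, $\alpha,\beta\le8k_j$ and
$$\mathbf 1_{S'}^{\top}B\mathbf 1_S\le16K\omega\min(\alpha,\beta,\alpha\beta).\tag{4.9}$$

Let $b:=\max(1,\min(\alpha,\beta))$, which lies in $[1,8k_j]$. Considering the cases $\min(\alpha,\beta)\ge1$ and $\min(\alpha,\beta)<1$ separately, we see that
$$b\,\min(1,\alpha/b)\,\min(1,\beta/b)=\min(\alpha,\beta,\alpha\beta).$$
By (3.2) and then (4.1),
$$\begin{aligned}
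\varphi_X(|S|)\,\varphi_X^*(|S'|)&\ge\min(1,\alpha/b)\,\varphi_X(ab)\cdot\min(1,\beta/b)\,\frac{a'b}{\varphi_X(a'b)}\\
&=\min(\alpha,\beta,\alpha\beta)\,\frac{a'\varphi_X(ab)}{\varphi_X(a'b)}\\
&\ge\min(\alpha,\beta,\alpha\beta)\,\frac{\omega}{C\Lambda}.
\end{aligned}$$
Comparing with (4.9), we may apply Lemma 3.1(2) with $\lambda=CK\Lambda$. ∎

The sum in (4.7) has at most $(J+1)(N+4)^2\le C\log^4m$ terms. By (3.1) and Lemma 4.3, $\kappa_X(A)\le C\Lambda\log^8m$ for every $X\in\mathcal F$. This proves Proposition 4.1. ∎

**Remark 1.** The construction is deterministic. For a finite family, finding $\xi$ and $\eta_X$ is a linear program in their logarithms. What remains is $m$ rounds, each with $O(\log^2m)$ computations on $m\times m$ matrices.

The proof also allows capacities $c_e>0$, with cost $\|(t_f(e)/c_e)_e\|_X$. Use the resistances $r_j(e)/c_e^2$. Then (4.3) is unchanged, and the extra factor $c_e/c_{e'}$ in entry $(e',e)$ of the matrix in (3.1) cancels the change in the ratio of resistances in Claim 1.

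### 4.1 Bounding $\rho(\mathcal F)$ from below by chains of parallel paths

**Proposition 4.2.** *There is a simple series-parallel graph with $m$ edges on which every oblivious algorithm has $\pi_{\mathcal F}(\mathcal A)\ge c\Lambda/\log m$.*

*Proof of Proposition 4.2.* We first give a construction that extends the two-route graph of [12], and then choose its parameters.

**Lemma 4.4.** *Let $I$ be a nonempty set of positive integers, and let $k$ be a positive integer with $3k\sum_{a\in I}a\le m$. Let $1\le w(a)\le a$ for $a\in I$. Suppose that for every $a\in I$ there are $a'\in I$, $X\in\mathcal F$ and $b\in\{1,\dots,k\}$ with*
$$\frac{\varphi_X(ab)}{w(a)}\ge\lambda\,\frac{\varphi_X(a'b)}{w(a')} .\tag{4.10}$$
*Then on some simple series-parallel graph with $m$ edges, every oblivious algorithm has $\pi_{\mathcal F}(\mathcal A)\ge\lambda/(6|I|)$.*

*Proof of Lemma 4.4.* A *cell* consists of two terminals joined by one route for each $a\in I$. Route $a$ consists of $n_a:=\lfloor w(a)\rfloor$ paths of length $\lceil a/n_a\rceil+1$, and all paths are internally disjoint. We have $w(a)/2\le n_a\le w(a)$, and the number $m_a$ of edges in route $a$ lies in $[a,3a]$. Join $k$ cells in series, and append a path to bring the number of edges to $m$.

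Fix $\mathcal A$, and consider its unit flow between the terminals of cell $i$. This flow is constant along each path of the cell. Let $\theta_{i,a}$ be the sum of its absolute values over the paths of route $a$. The first edges of the paths form a cut between the terminals, so $\sum_a\theta_{i,a}\ge1$.

Hence there is an $a$ for which the average of $\theta_{i,a}$ over $i$ is at least $1/|I|$. Take $a',X,b$ as in (4.10). Place a unit demand across each of the $b$ cells with the largest values of $\theta_{i,a}$.

Under $\mathcal A$, the $bm_a$ edges of route $a$ in these cells have average load at least $1/(|I|n_a)$. By (3.3), the cost of $\mathcal A$ is at least
$$\frac{\varphi_X(bm_a)}{|I|\,n_a}\ge\frac{\varphi_X(ab)}{|I|\,w(a)} .$$
Spreading each demand evenly over route $a'$ costs
$$\frac{\varphi_X(bm_{a'})}{n_{a'}}\le\frac{6\,\varphi_X(a'b)}{w(a')} .$$
The lemma follows from (4.10). ∎

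Choose $h,k$ with $\Lambda_{h,k}=\Lambda$. If $h<6$, then $\Lambda\le5$ and the proposition is trivial, since competitive ratios are at least $1$. Otherwise let $I$ consist of the numbers $1,2,4,\dots$ that do not exceed $h/6$. Then $3k\sum_{a\in I}a\le m$ and $|I|\le\log m$.

For real $a>0$ and $a'\in I$, define
$$\Delta(a,a'):=\sup_{X\in\mathcal F}\ \max_{b\in\{1,\dots,k\}}\frac{\varphi_X(ab)}{\varphi_X(a'b)} .$$
By (3.2) this is positive and finite, and it is quasi-concave in $a$. We take $w$ to be an eigenvector of $\Delta$ in the sense of max-algebra [4]. The map
$$w\mapsto\Big(\max_{a'\in I}\Delta(a,a')w(a')\Big)_{a\in I},$$
followed by normalization, sends the probability simplex on $I$ continuously to strictly positive vectors in that simplex. Brouwer's theorem gives $w>0$ and $\lambda>0$ with
$$\lambda\,w(a)=\max_{a'\in I}\Delta(a,a')\,w(a')\qquad(a\in I).\tag{4.11}$$
The right side is quasi-concave in $a$. After scaling so that $w(1)=1$, we therefore have $1\le w(a)\le a$. By (4.11), hypothesis (4.10) holds with $\lambda/2$ in place of $\lambda$. Lemma 4.4 gives the lower bound $\lambda/(12\log m)$.

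It remains to compare $\lambda$ with $\Lambda$. Equation (4.11) also gives
$$\frac{\varphi_X(ab)}{w(a)}\le\lambda\,\frac{\varphi_X(a'b)}{w(a')}$$
for all $a,a'\in I$, $X\in\mathcal F$ and $b\in\{1,\dots,k\}$. Put $\eta_X(b):=\min_{a\in I}\varphi_X(ab)/w(a)$. For an integer $1\le a\le h$, let $\bar a$ be the largest element of $I$ not exceeding $a$, and put $\xi(a):=w(\bar a)$. Since $\bar a\le a\le12\bar a$,
$$\xi(a)\eta_X(b)\le\varphi_X(\bar ab)\le\varphi_X(ab)\le12\,\varphi_X(\bar ab)\le12\lambda\,\xi(a)\eta_X(b).$$
Thus $\Lambda\le12\lambda$, which proves Proposition 4.2. ∎

## 5 Particular norms and $\rho(X)$

Write $\varphi=\varphi_X$ and $L=\ln m$, and set
$$\psi(s):=\ln\frac{\varphi(e^s)}{\varphi(1)}\qquad(0\le s\le L).$$
Both $\psi(s)$ and $s-\psi(s)$ are nondecreasing. Suppose that $\theta\in[0,1]$ and that $\psi(s)-\theta s$ has oscillation at most $\ln\lambda$ on $[0,L]$. Then $\varphi(k)/k^\theta$ varies by a factor of at most $\lambda$. Applying Lemma 3.1(1) in both directions between $X$ and $\ell_{1/\theta}$ gives
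$$\operatorname{dist}(X)\le(N+1)^2\lambda .\tag{5.1}$$

### 5.1 Top-$r$ norms and the exponent $1/4$

*Proof of Theorem 2.2.* For the top-$r$ norm, $\varphi(s)=\min(s,r)$.

*Upper bound.* Given $h,k$ with $hk\le m$, put $\xi(a):=\sqrt{\varphi(a)\varphi(ak)}$. For $1\le a'\le a\le h$, the ratio
$$\frac{\varphi(ab)}{\varphi(a'b)}=\min\Big(\frac a{a'},\ \max\Big(1,\frac r{a'b}\Big)\Big)$$
is nonincreasing in $b$. The geometric mean of its values at $b=1$ and $b=k$ is $\xi(a)/\xi(a')$. The quotient of these two values is
$$\frac{\varphi(a)}{\varphi(a')}\cdot\frac{\varphi(a'k)}{\varphi(ak)}=\frac{\varphi^*(a')}{\varphi^*(a)}\cdot\frac{\varphi^*(ak)}{\varphi^*(a'k)} .$$
The left side is at most $r$, and the right side is at most $\varphi^*(m)/\varphi^*(1)=m/r$.

Hence, for each $b\le k$, the quantity $\varphi(ab)/\xi(a)$ varies with $a$ by a factor of at most $\sqrt{\min(r,m/r)}$. Taking $\eta_X(b)$ to be its minimum gives $\Lambda(X)\le\sqrt{\min(r,m/r)}$. Now apply Theorem 2.1.

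*Lower bound.* Let $k=\min(r,\lfloor m/r\rfloor)$. We may assume $k\ge144$, since otherwise the bound is trivial. Let $a=\lfloor r/6\rfloor$, so that $a\ge r/12\ge\sqrt k$. Take
$$I=\{1,a\},\qquad w(1)=1,\qquad w(a)=a/\sqrt k .$$
Then $3k(1+a)\le kr\le m$. At $b=1$ and at $b=k$ respectively,
$$\frac{\varphi(a)}{w(a)}=\sqrt k\,\frac{\varphi(1)}{w(1)},\qquad\frac{\varphi(k)}{w(1)}=k\ge\frac{\sqrt k}{12}\cdot\frac{\varphi(ak)}{w(a)} .$$
Lemma 4.4 gives $\rho(X)\ge\sqrt k/144$.

*General norms.* Let $X$ be any symmetric norm, and put $\theta=\psi(L)/L$. Over any subinterval of $[0,L]$, the increment $x$ of $\psi$ lies in $[0,\theta L]$, and the increment $x'$ of $s-\psi(s)$ lies in $[0,(1-\theta)L]$. The increment of $\psi(s)-\theta s$ is $(1-\theta)x-\theta x'$. Its absolute value is at most $\theta(1-\theta)L\le L/4$. By (5.1), $\operatorname{dist}(X)\le(N+1)^2m^{1/4}$, and Theorem 3.1 completes the proof. ∎

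### 5.2 A bound on the distance to $\ell_p$ using oblivious routing

*Proof of Theorem 2.3.* The upper bound follows from Theorem 3.1. The lower bound follows from Theorem 2.1 and the next proposition. ∎

**Proposition 5.1.** *For every symmetric norm $X$ on $\mathbb R^m$, $\ \operatorname{dist}(X)\le C\,\Lambda(X)^2\log^2m$.*

*Proof of Proposition 5.1.* Let $0\le s-d\le s+d\le L$. Put $h=\lfloor e^d\rfloor$, $k=\lfloor e^s\rfloor$ and $b=\lfloor e^{s-d}\rfloor$. Then $hk\le m$ and $b\le k$. Rows $1,h$ and columns $b,k$ of (2.1) give
$$\Lambda(X)^{-2}\le\frac{\varphi(b)\,\varphi(hk)}{\varphi(hb)\,\varphi(k)}\le\Lambda(X)^2 .$$
Removing the floors changes each argument by a factor of at most $4$. By (3.2),
$$|\psi(s-d)-2\psi(s)+\psi(s+d)|\le2\ln\Lambda(X)+C .\tag{5.2}$$

We finish with Whitney's inequality for second differences [16], whose short proof we include. Let $\zeta$ be $\psi$ minus its best uniform affine approximation on $[0,L]$, and let $\varepsilon=\max|\zeta|$. By Chebyshev's alternation theorem, there are $s_1<s_2<s_3$ with
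$$\zeta(s_1)=\zeta(s_3)=-\zeta(s_2)=\pm\varepsilon .$$
The slope $\theta$ of the approximation equals the slope of the chord of $\psi$ over $[s_1,s_3]$, so $\theta\in[0,1]$.

Take $s=s_2$ and $d=\min(s_2-s_1,\,s_3-s_2)$. The second differences of $\psi$ and $\zeta$ agree, so the left side of (5.2) is at least $2\varepsilon+\varepsilon-\varepsilon=2\varepsilon$. Thus $\psi(s)-\theta s$ has oscillation at most $2\ln\Lambda(X)+C$, and (5.1) applies. ∎

**Remark 2.** We record three short calculations.

1. For the top-$r$ norm with $r=m^x$, evaluating $\varphi(s)/s^\theta$ at $s=1,r,m$ gives
$$\operatorname{dist}(X)\ge\min_{\theta\in[0,1]}\max\big(r^{1-\theta},(m/r)^\theta\big)=m^{x(1-x)} .$$
The exponent $\min(x,1-x)/2$ in Theorem 2.2 is strictly smaller unless $x\in\{0,\tfrac12,1\}$.

2. Since $\varphi_{X^*}(ab)=ab/\varphi_X(ab)$, we have $\Lambda(X^*)=\Lambda(X)$. A symmetric norm and its dual therefore have the same worst-case ratio up to polylogarithmic factors.

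3. For $\mathcal F=\{\ell_p:p_0\le p\le p_1\}$, we have $\Lambda(\mathcal F)=m^{(1/p_0-1/p_1)/2}$. For the upper bound, take $\xi(a)=a^{(1/p_0+1/p_1)/2}$. For the lower bound, take $h=m$ and $k=1$, and compare rows $1$ and $m$ for the norms $\ell_{p_0}$ and $\ell_{p_1}$.
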